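# How Many Random Projections Does the Aggregation of Smooth Machines Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the predictions of many regression machines can be compressed by a random projection before their aggregation loses accuracy. We assume that the predictions are a $C^k$ function of $d$ hidden factors, $k\ge2$, and that the regression function is Lipschitz in the predictions. Without projection, the minimax rate is $n^{-2/(2+d)}$. We find the minimax exponent after projection to any dimension $m$, and show that it is unchanged if and only if $m\ge d+d/(k(k-1))$. We also find the exact rates of the kernel aggregation of Has (2022) and of its nearest-neighbour variant. For $k=2$ and $d\ge5$, the best method needs $3d/2$ projections and nearest neighbours need $2d$. The kernel method loses a power of $n$ for every fixed $m$, even with an oracle bandwidth. No constant depends on the number of machines.

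## 1. Introduction

When many regression estimators, or *machines*, are available, one may combine them instead of selecting one. Consensual aggregation predicts by averaging the responses of those training points on which the machines behave as they do at the query. It goes back to Mojirsheibani (1999) for classification and to Biau et al. (2016) for regression. With $M$ machines and a Lipschitz assumption, its risk exceeds that of the best machine by $O(n^{-2/(M+2)})$ (Biau et al., 2016; Has, 2023).

To handle many redundant machines, Has (2022) multiplies the vector of predictions by a Gaussian matrix with $m$ rows. He then aggregates with the kernel $\exp(-s^\alpha/\sigma)$ and a bandwidth $h$. His theorem bounds the difference between the projected and full predictions by $\varepsilon$ when $m$ is of order $h^{-2\alpha}\varepsilon^{-2}\log n$. To preserve a convergence rate, both $h$ and $\varepsilon$ must decrease polynomially, so this requires $m$ polynomial in $n$. His experiments, however, often work well with $m<10$. Sharpening the Johnson–Lindenstrauss lemma cannot give a bounded $m$, since preserving all distances requires order $\log n$ dimensions (Larsen and Nelson, 2017).

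Two lines of work go further. First, a manifold with controlled reach and volume is embedded almost isometrically by a number of projections independent of $n$ (Baraniuk and Wakin, 2009). Guhaniyogi and Dunson (2016) and Reeve and Brown (2017) used this for learning. The set of predictions, however, has no reason to have positive reach. Even for smooth machines it may fold and pass near itself many times.

Second, Barański, Gutman and Śpiewak (2023), following Hunt and Kaloshin (1999), treat sets of box dimension $d<m$. They show that a typical projection has, on a set of full measure, a pointwise Hölder inverse of every exponent below $1-d/m$. The same authors (2022) bound the mass of near self-intersections in time-series prediction. These are the closest results to ours, and we reuse their idea of combining coverings with small-ball probabilities. They do not address how many noisy observations are needed, nor how this depends on smoothness.

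In this work, we answer these two questions by matching upper and lower bounds. Folds create stacks of nearly parallel sheets, which the projection interleaves. A global bandwidth, a local bandwidth and an unrestricted method separate the sheets at three different costs. The main geometric tool is a covering inequality for images of $C^k$ maps that does not depend on the ambient dimension.

Section 2 presents the model, the inequality and the methods. Section 3 states the rates, Section 4 evaluates them in an example, and Section 5 concludes. The proofs are in Section 6.

## 2. The aggregation methods

### 2.1 Notation

Fix integers $d\ge1$ and $k\ge2$, and let $Q=[0,1]^d$. For a $C^k$ map $\rho$, put
$$|\rho|_k=\max_{1\le j\le k}\sup_x\|D^j\rho(x)\|,$$
where vectors carry the Euclidean norm and derivatives the associated multilinear norm. We call $\rho:Q\to\mathbb R^M$ *admissible* if $\sup\|\rho\|\le1$ and $|\rho|_k\le1$.

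Let $Z=(r_1(X),\dots,r_M(X))$ be the vector of predictions at the input $X$, and let $Y$ be the response. The model $\mathcal P$ consists of all laws of $(Z,Y)$ such that:

- $Z$ takes its values in $\rho(Q)$ for some unknown admissible $\rho$;
- $|Y|\le1$, and $\mathbb E[Y\mid Z]=f(Z)$ for some 1-Lipschitz $f:\mathbb R^M\to[-1,1]$.

The first condition expresses redundancy. It holds, after division by a multiple of $\sqrt M$, if the machines are functions of $d$ common factors with uniformly bounded $C^k$ norms. The factors are unobserved and may have any distribution. The second condition is the usual assumption in consensual aggregation.

We write
$$\theta=d/k,\qquad q=m-d,$$
and assume $q\ge1$ unless stated otherwise. The positive constants $c,C$ may depend on $d,k,m$ and the kernel, but never on $n$, $M$ or the law. The sample size $n$ is larger than such a constant.

### 2.2 Random projection and the geometry of predictions

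Let $G$ be an $m\times M$ matrix with independent $\mathcal N(0,1/m)$ entries. Its effect depends on how many pieces of $\rho(Q)$ can pass through the same place. A *$t$-patch* is the image of a subset of $Q$ under a $t$-Lipschitz map. We denote by $P^t$ the closed $t$-neighbourhood of a set $P$.

**Proposition 1.** *Let $|\rho|_k\le1$, $0<t\le2$ and $0<b\le1$. For every probability measure $\nu$ on $\mathbb R^M$, the set $\rho(Q)$ has a finite cover by $t$-patches $P$ such that*
$$\sum_P\nu(P^t)^b\le C_{d,k,b}\;t^{-d\max(1-b,\,1/k)}.$$

For $b=1$ and a Dirac mass, this says that $Ct^{-\theta}$ patches cover the part of $\rho(Q)$ in any ball of radius $t$. That case is essentially the local estimate of Yomdin (1987). The case $b<1$ limits the number of places where the multiplicity can be large. It is related to classical integrability results for the number of preimages of a smooth map (see Yomdin and Comte, 2004).

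### 2.3 Aggregation on projected features

Let $(Z,Y),(Z_1,Y_1),\dots,(Z_n,Y_n)$ be i.i.d. and independent of $G$. An *aggregator* is any function $\hat g$ on $\mathbb R^m$ built from $G$ and the pairs $(GZ_i,Y_i)$. Its risk is
$$\mathcal R(\hat g)=\mathbb E\big(\hat g(GZ)-f(Z)\big)^2 .$$
This bounds its excess squared error over the best machine. We single out two families.

The *kernel rule* with bandwidth $h$ is
$$g_h(y)=\frac{\sum_iY_iK(\|y-GZ_i\|/h)}{\sum_iK(\|y-GZ_i\|/h)},\qquad 0/0=0.$$
Here $K\ge0$ is nonincreasing, $K(0)=1$, $K(1)>0$, and $K(s)=O(s^{-p})$ for every $p$. This includes the exponential kernels of Has (2022) with $\alpha>0$.

A *local rule* averages the $Y_i$ with $\|y-GZ_i\|\le H$. The radius $H$ may be any function of $y$, $G$ and the $GZ_i$ that makes the window nonempty. The *$\kappa$-nearest-neighbour rule* takes the smallest window containing at least $\kappa$ points.

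## 3. Theoretical performance

The rates are governed by three effective dimensions:
$$D_{\rm opt}=\max\Big\{d,\ \theta+\frac{\theta^2}q\Big\},\qquad D_{\rm loc}=\max\Big\{d,\ \theta+\frac{\theta d}q\Big\},\qquad D_{\rm ker}=d+\frac{\theta d}q .$$
The upper bounds below hold for every $M$, and the lower bounds for every $M\ge m+1$.

**Theorem 1 (all aggregators).**

*(i) Some aggregator satisfies $\sup_{\mathcal P}\mathcal R\le Cn^{-2/(2+D_{\rm opt})}$. In the single case $(d,k,m)=(2,2,3)$, this bound carries an extra factor $\log n$.*

*(ii) Every aggregator satisfies $\sup_{\mathcal P}\mathcal R\ge cn^{-2/(2+D_{\rm opt})}$. If $m\le d<M$, then $\sup_{\mathcal P}\mathcal R\ge c$. Both bounds remain true if $G$ has any other fixed distribution on $m\times M$ matrices.*

**Theorem 2 (local bandwidth).**

*(i) If $d\max(q/m,1/k)>2$, the nearest-neighbour rule with $\kappa=\lceil n^{2/(2+D_{\rm loc})}\rceil$ satisfies $\sup_{\mathcal P}\mathcal R\le Cn^{-2/(2+D_{\rm loc})}$.*

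*(ii) Every local rule satisfies $\sup_{\mathcal P}\mathcal R\ge cn^{-2/(2+D_{\rm loc})}$.*

**Theorem 3 (global bandwidth).**

*(i) If $q+\theta>2$, some deterministic $h$ gives $\sup_{\mathcal P}\mathcal R(g_h)\le Cn^{-2/(2+D_{\rm ker})}$.*

*(ii) For each $n$, there is a law in $\mathcal P$ under which one machine equals $f(Z)$ and*
$$\mathbb E\inf_{h>0}\int\big(g_h(Gz)-f(z)\big)^2\,\mathbb P_Z(dz)\ge cn^{-2/(2+D_{\rm ker})}.$$

The side conditions in Theorems 2(i) and 3(i) hold for all $m>d$ when $d>2k$. In that case, solving $D=d$ gives the following exact thresholds.

| Method | Attains $n^{-2/(2+d)}$ if and only if | For $k=2$ |
|---|---|---|
| Best aggregator | $m\ge d+\frac d{k(k-1)}$ | $m\ge3d/2$ |
| Best local rule (nearest neighbours) | $m\ge d+\frac d{k-1}$ | $m\ge2d$ |
| Kernel rule | never, for fixed $m$ | never |

The infimum in Theorem 3(ii) is inside the expectation. Hence no data-driven choice of bandwidth, including cross-validation, avoids the loss.

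## 4. Numerical illustration

The table evaluates the three formulas for $d=6$ and $k=2$. It is not a simulation. An entry $D$ stands for the rate $n^{-2/(2+D)}$.

| $m$ | 7 | 8 | 9 | 12 | 24 |
|---|---|---|---|---|---|
| $D_{\rm opt}$ | 12 | 7.5 | **6** | **6** | **6** |
| $D_{\rm loc}$ | 21 | 12 | 9 | **6** | **6** |
| $D_{\rm ker}$ | 24 | 15 | 12 | 9 | 7 |

Nine projections retain enough information for the optimal rate, whatever the number of machines. With those nine projections, the kernel rule behaves in the worst case as if there were twelve factors.

## 5. Conclusion

For smooth redundant machines, the projected dimension needed to preserve the optimal rate is a constant, which we identify. The kernel rule cannot attain that rate in any fixed dimension. Replacing its bandwidth by a nearest-neighbour radius repairs this, and for $d>2k$ it requires at most $2d$ projections.

These are worst-case results for methods that see only the projected predictions, and the upper bounds use $d$ and $k$ for tuning. The aggregator of Theorem 1 searches an exponentially large family. We do not know whether its threshold can be reached in polynomial time.

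## 6. Proofs

### 6.1 Proof of Proposition 1

We use two known facts.

**Yomdin–Gromov lemma** (Yomdin, 1987; Gromov, 1987; Burguet, 2008). A compact semialgebraic subset of $[-1,1]^N$ of dimension at most $d$ is the union of the images of at most $C$ maps $\phi$ on $Q$ with $|\phi|_k\le1$. Here $C$ depends only on $N,d,k$ and on the number and degrees of the defining polynomials. (The version on open cubes, applied at order $k+1$, gives this one by continuity.)

**Sublevel estimate** (Carbery, Christ and Wright, 1999). If $i\ge1$ and $|\varphi^{(i)}|\ge1$ on an interval, then $\{|\varphi|\le\epsilon\}$ has length at most $C_i\epsilon^{1/i}$.

As in the proof of Sard's theorem, we treat regular and nearly critical points separately. The stopping rule in Step 3 is of the type used by Fefferman and Phong (1978).

A *$t$-chart* of a map $g$ on $Q$ is a 1-Lipschitz map $\psi$ from a subset of $Q$ into $Q$ such that $g\circ\psi$ is $t$-Lipschitz. Define the *cost* of $E\subset Q$ by
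$$A(g,t;E)=\sup_\nu\ \inf\ \sum_\psi\nu\big((\operatorname{im}g\circ\psi)^t\big)^b .$$
The supremum is over probability measures, and the infimum is over finite families of $t$-charts whose images cover $E$. Put $A(g,t)=A(g,t;Q)$, and let $A_d(t)$ be its supremum over all $M$ and all $g$ with $|g|_k\le1$.

The following properties are immediate.

- Cost is subadditive in $E$, and $A(\lambda g,\lambda t)=A(g,t)$.
- If $\phi:Q\to Q$ is 1-Lipschitz, then $A(g,t;\phi(Q))\le A(g\circ\phi,t)$.
- A map satisfying the two Lipschitz conditions up to a constant factor splits into boundedly many $t$-charts, by subdividing $Q$.
- If $|g|_k\le C_0$, then $A(g,t)\le\lceil C_0/t\rceil^d$.

Let $\gamma=\max(1-b,1/k)$. The case $t\ge1$ is trivial. We prove $A_d(t)\le Ct^{-d\gamma}$ for $t\le1$ by induction on $d$, starting from $A_0=1$.

**Step 1: nearly critical points.** *If $\|D^kg\|\le1$ on $Q$, with no bound on the lower derivatives, then*
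$$A\big(g,t;\{\|Dg\|\le1\}\big)\le CA_d(t).\tag{1}$$

Let $p$ be the Taylor polynomial of $g$ of degree $k-1$ at the origin. Then $|g-p|_k\le C$, and $p$ takes values in a subspace whose dimension is bounded in terms of $d$ and $k$. The set in (1) lies in the semialgebraic set $E'=\{x\in Q:\sum_i\|\partial_ip(x)\|^2\le C\}$.

Apply the Yomdin–Gromov lemma to $E'$. Along each resulting map, $p$ has bounded derivative. Hence $p(E')$ is covered by boundedly many closed balls of bounded radius.

For each such ball $B$, apply the lemma to the graph $\{(x,p(x)):x\in Q,\ p(x)\in B\}$, after a translation and a bounded rescaling. This gives boundedly many maps $\phi:Q\to Q$ that cover $E'$ and satisfy $|\phi|_k,|p\circ\phi|_k\le C$. By the chain rule, $|g\circ\phi|_k\le C$. After subdivision, $|\phi|_k\le1$ and $|g\circ\phi|_k\le1$, which proves (1).

**Step 2: regular points.** *If $|g|_k\le C_0$, $\delta>0$ and $t\le1$, then*
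$$A\big(g,t;\{\|Dg\|\ge\delta\}\big)\le C_\delta\,t^{-d\gamma}.\tag{2}$$

In this step, constants may depend on $\delta$ and $C_0$. Extend $g$ to a fixed neighbourhood of $Q$ by higher-order reflection. This keeps $|g|_k$ bounded independently of $M$.

Let $\|Dg(x_0)\|\ge\delta$, and choose a unit vector $e$ with $\|\nabla\langle e,g\rangle(x_0)\|\ge\delta$. Since second derivatives are bounded, the inverse function theorem applies with uniform constants. It gives a map $\Phi$ on $[0,1]\times[0,1]^{d-1}$, with $|\Phi|_k\le C$, whose image contains a ball of radius $c$ about $x_0$, and such that $F=g\circ\Phi$ satisfies
$$\langle e,F(u,v)\rangle=\text{const}+c'u,\qquad |F|_k\le C.$$
Boundedly many such balls cover the set in (2), so it suffices to treat one.

Put $T=\lceil1/t\rceil$ and $u_j=j/T$ for $0\le j<T$. For a large constant $C_1$, let $\nu_j$ be the restriction of $\nu$ to the slab
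$$\{z:|\langle e,z-F(u_j,0)\rangle|\le C_1t\},$$
and let $\pi_j$ be its mass. The slabs have bounded overlap, so $\sum_j\pi_j\le C$.

The induction hypothesis, applied to $F(u_j,\cdot)/C_1$, covers $[0,1]^{d-1}$ by $C_1t$-charts $\psi$ of $F(u_j,\cdot)$. Their patches $P_\psi$ satisfy
$$\sum_\psi\nu_j(P_\psi^{C_1t})^b\le C\pi_j^b\,t^{-(d-1)\gamma}.$$

For $|u-u_j|\le t$, the map $F(u,\cdot)-F(u_j,\cdot)$ is $Ct$-Lipschitz, because $k\ge2$. Therefore
$$(s,w)\mapsto\Phi\big(u_j+s/T,\psi(w)\big),\qquad 0\le s\le1,$$
restricted to the points sent into $Q$, is a $t$-chart of $g$ up to constant factors. For $C_1$ large, the $t$-neighbourhood of its patch lies both in the $j$th slab and in $P_\psi^{C_1t}$. By Hölder's inequality, the total cost is at most
$$Ct^{-(d-1)\gamma}\sum_j\pi_j^b\le Ct^{-(d-1)\gamma}\,T^{1-b}\le Ct^{-d\gamma}.$$

**Step 3: a stopping rule.** For a cube $R\subset Q$ with corner $x_R$ and side $\ell$, put $\rho_R(x)=\ell^{-k}\rho(x_R+\ell x)$. Then $\|D^k\rho_R\|\le1$. Fix a large $\Lambda=\Lambda(d,k)$. Call $R$ *flat* if $\|D^j\rho_R\|\le\Lambda^{k-j}$ on $Q$ for all $1\le j\le k$.

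The cube $Q$ is flat. Subdivide it dyadically, stopping at a cube when it is not flat or when $\ell^k\le t$. Every terminal cube is $Q$ or has a flat parent, so $|\rho_R|_k\le C_0:=(2\Lambda)^k$.

Suppose a terminal cube is not flat, and put $g=\rho_R$. Let $j<k$ be the largest order at which flatness fails. By polarization, there are unit vectors $e,v$ with $|\partial_v^j\langle e,g\rangle|\ge c_k\Lambda^{k-j}$ at some point. This derivative varies by at most $\sqrt d\,\Lambda^{k-j-1}$ over $Q$. Thus, for $\Lambda$ large,
$$|\partial_v^j\langle e,g\rangle|\ge1\quad\text{on }Q.\tag{3}$$

Let $L$ be a large integer, and cut $Q$ into cubes of side $1/L$. Those meeting $E=\{\|Dg\|\le L^{1-k}\}$ lie in $\{\|Dg\|\le C/L\}$. By (3), the latter set is empty if $j=1$. If $j\ge2$, it has volume at most $CL^{-1/k}$, by the sublevel estimate for $\partial_v\langle e,g\rangle$ on lines parallel to $v$.

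So at most $CL^{d-1/k}$ small cubes meet $E$. On such a cube, with corner $x'$, apply (1) to $x\mapsto L^kg(x'+x/L)$. Outside $E$, apply (2). For $s\le L^{-k}$, this gives
$$A(g,s)\le CL^{d-1/k}A_d(L^ks)+C_Ls^{-d\gamma},\tag{4}$$
where $C$ does not depend on $L$.

**Step 4: summation.** Fix $t_0>0$, and let $\beta=\sup_{t_0\le t\le1}t^{d\gamma}A_d(t)$, which is finite. For $t\in[t_0,1]$ and a terminal cube $R$, put $s_R=t/\ell_R^k\in[t_0,2^k]$.

If $s_R>L^{-k}$, the trivial bound gives $A(\rho_R,s_R)\le C_Ls_R^{-d\gamma}$. Otherwise $R$ is not flat and (4) applies. Since $k\gamma\ge1$, in both cases
$$A(\rho_R,s_R)\le(CL^{-1/k}\beta+C_L)\,s_R^{-d\gamma}.$$
Moreover,
$$\sum_Rs_R^{-d\gamma}=t^{-d\gamma}\sum_R\ell_R^{kd\gamma}\le t^{-d\gamma}\sum_R\ell_R^d=t^{-d\gamma}.$$
Hence $\beta\le CL^{-1/k}\beta+C_L$. Choosing $L$ with $CL^{-1/k}\le1/2$ gives $\beta\le2C_L$, whatever $t_0$. ∎

### 6.2 Tools common to the three theorems

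**Lemma 1.** *Let $W$ be a seminorm of $G$ with $\mathbb EW\le C$. For $p\ge0$, $\epsilon>0$ and $v\ne0$,*
$$\mathbb E\big[(1+W)^p\,\mathbf 1\{\|Gv\|\le\epsilon(1+W)\}\big]\le C_p(\epsilon/\|v\|)^m .$$

*Proof.* We may assume $\|v\|=1$. Condition on the component of $G$ along any given matrix. Jensen's inequality then shows that $W$ is $L$-Lipschitz for the Frobenius norm, with $L\le C$. By Gaussian concentration, all moments of $W$ are bounded. This settles the case $\epsilon\ge1/(2L)$.

Otherwise, write $G=G'+av^\top$, where $a=Gv$ is independent of $G'$, and put $W'=W(G')$. By Jensen's inequality, $W'$ also has bounded moments. Since $W\le W'+L\|a\|$, on the event in question we have $\|a\|\le2\epsilon(1+W')$ and $1+W\le2(1+W')$. The density of $a$ on $\mathbb R^m$ is bounded, so the expectation is at most $C\epsilon^m\,\mathbb E(1+W')^{p+m}$. ∎

**Dyadic sums.** In the upper bounds, $t^2$ is the target rate and $u$ ranges over the powers of two in $[t,2]$. For a random distance $\Delta\le2$,
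$$\mathbb E\Delta^2\le t^2+\sum_uu^2T_u,\qquad T_u=\mathbb P(u/2<\Delta\le u).\tag{5}$$
This is $O(t^2)$ if $T_u\le C(t/u)^a$ with $a>2$.

Consider weights $w_i\ge0$ that sum to one and do not depend on the responses. Given $G$ and all the features, the mean squared error of $\sum_iw_iY_i$ is at most
$$\sum_iw_i^2+\sum_iw_i\|Z_i-Z\|^2.\tag{6}$$
We bound the expectation of the second sum by (5), with $T_u=\mathbb E\sum_iw_i\mathbf 1\{u/2<\|Z_i-Z\|\le u\}$.

**The stack.** The lower bounds take place in $\mathbb R^{m+1}\subset\mathbb R^M$, with $f(z)=z_{m+1}$ on the unit ball. For small $t$, put
$$J=\lfloor c_1t^{-\theta/q}\rfloor,\qquad\tau=t/J .$$
For $\epsilon\in\{0,1\}$, *layer $\epsilon$* is $[0,t]^m\times\{\epsilon t\}$. It contains the $J^q$ *sheets* $\phi_{\epsilon,j}(Q)$, where
$$\phi_{\epsilon,j}(x)=(tx,\tau j,\epsilon t),\qquad j\in\{0,\dots,J-1\}^q .$$
The *stack* is the union of all the sheets. The *plate* is $[c_0,2c_0]^d\times\{0\}^q\times\{c_0\}$.

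For small constants $c_0,c_1$, the stack and the plate lie in the image of one admissible map. To see this, place $2J^q$ disjoint cubes of side $\ell\ge cJ^{-q/d}$ in one half of $Q$. On each, use a rescaled copy of $\chi\phi_{\epsilon,j}$, where $\chi$ is a smooth cutoff equal to one on $Q$ and supported in $(-1,2)^d$. All derivatives up to order $k$ are at most $Ct\ell^{-k}\le1$. The other half of $Q$ produces the plate in the same way. The construction still works if each $\phi_{\epsilon,j}$ is perturbed by a map whose values and first $k$ derivatives are $O(t)$.

For $\omega\in\mathbb R^m$, write $\Pi_\omega z=(z_1,\dots,z_m)+z_{m+1}\omega$. Let $\mathcal E$ be the event that $G=G_0\Pi_\omega$ on $\mathbb R^{m+1}$, with $\|\omega\|_1\le1/8$ and all singular values of $G_0$ in $[1/2,2]$. This set of $m\times(m+1)$ matrices has nonempty interior, so $\mathbb P(\mathcal E)\ge c$.

Call a point of layer 0 *central* if its first $m$ coordinates lie in $[t/4,3t/4]$. Central points make up a proportion at least $c$ of the stack. Put $s_0=4\sqrt m\,\tau$.

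**Lemma 2.** *Suppose that $Z$ falls in the stack with probability at least $1/2$ and is uniform there, and that $nJ^{-m}\ge n^{c}$. With probability tending to one, the sample has the following property for every $G\in\mathcal E$, every central $z$ and every $s\ge s_0$. The ball $B(Gz,s)$ contains at most $Cn\min(1,s/t)^m$ projected sample points from the stack, and at least $cn\min(1,s/t)^m$ from layer 1.*

*Proof.* Cut each layer into $J^m$ half-open cubes of side $\tau$. They have equal probabilities, of order $J^{-m}$. By Chernoff's inequality and a union bound, with probability tending to one all their counts are within a factor two of their means.

The preimage of $B(Gz,s)$ under $G_0$ lies between the balls of radii $s/2$ and $2s$ about $\Pi_\omega z$. The image of layer 1 under $\Pi_\omega$ is $[0,t]^m+t\omega$, which contains the ball of radius $t/8$ about that point. Counting cubes gives both bounds. ∎

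### 6.3 Proof of Theorem 1

**Upper bound.** Put $D=D_{\rm opt}$, $t=n^{-1/(2+D)}$ and $\delta=t^{D/\theta}$. Since $D/\theta=\max(k,1+\theta/q)$,
$$\delta\le t^k,\qquad\delta^q\le t^{q+\theta}.\tag{7}$$

The unit ball of the Sobolev space $W^{k,2d}(Q;\mathbb R^m)$ contains a sup-norm $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le C\delta^{-d/k}$ (Birman and Solomjak, 1967). The set of 1-Lipschitz functions $Q\to[-1,1]$ contains a sup-norm $t$-net $\mathcal L$ with $\log|\mathcal L|\le Ct^{-d}$ (Kolmogorov and Tikhomirov, 1959).

For $\lambda\in\{1,\dots,n\}$, $\phi\in\mathcal N$ and $\eta\in\mathcal L$, define
$$F(y)=\eta(x(y)),\qquad x(y)=\operatorname*{argmin}_{x\in Q}\|\lambda\phi(x)-y\|,$$
with ties broken lexicographically. This decoding step is the one used in compressed sensing with a generative model (Bora et al., 2017), except that here the generator is unknown.

Let $\hat g$ be the least-squares fit in this finite family $\mathcal F$. We have $\log|\mathcal F|\le Ct^{-D}=Cnt^2$. The oracle inequality for finite bounded families (Györfi et al., 2002, Theorem 7.1), applied conditionally on $G$, gives
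$$\mathcal R(\hat g)\le2\,\mathbb E\min_{F\in\mathcal F}\int\big(F(Gz)-f(z)\big)^2\,\mathbb P_Z(dz)+\frac{C\log|\mathcal F|}n .$$

It remains to exhibit a good $F$. The seminorm $W_0=\|G\rho\|_{W^{k,2d}}$ has $\mathbb EW_0\le C$, by Fubini's theorem. The event $W_0>n$ therefore contributes at most $C/n$.

Outside this event, take $\lambda=\max(1,\lceil W_0\rceil)$. Choose $\phi$ and $\eta$ with $\|\lambda\phi-G\rho\|_\infty\le\lambda\delta$ and $\|\eta-f\circ\rho\|_\infty\le t$. For $z\in\rho(Q)$, put $\hat z=\rho(x(Gz))$. Then
$$\|G(\hat z-z)\|\le2\delta(1+W_0),\qquad|F(Gz)-f(z)|\le t+\|\hat z-z\|.$$

Apply Proposition 1 with $b=1$ and the Dirac mass at $z$, and subdivide the patches. This covers $\rho(Q)\cap B(z,u)$ by at most $Cu^{-\theta}(u/\delta)^d$ $\delta$-patches. Suppose that one of them, $P$, contains a point $z_P$ with $\|z_P-z\|>u/2$. The seminorm
$$W_P=\delta^{-1}\sup_{z'\in P}\|G(z'-z_P)\|$$
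has $\mathbb EW_P\le C$, by the Sudakov–Fernique comparison of each row of $G$ with a linear Gaussian process on $Q$.

If $\hat z\in P$, then $\|G(z_P-z)\|\le2\delta(1+W_0+W_P)$. By Lemma 1, this has probability at most $C(\delta/u)^m$. Thus, for $\Delta=\|\hat z-z\|$,
$$T_u\le C\delta^qu^{-q-\theta}.$$

If $q+\theta>2$, then (5) and (7) give $\mathbb E\Delta^2\le Ct^2$. Otherwise $q=1$ and $\theta\le1$. The sum in (5) is then at most $Ct^k$ if $\theta<1$, and at most $Ct^k\log n$ if $\theta=1$. Both are $O(t^2)$, except when $k=d=2$ and $m=3$.

**Lower bound.** The bound $cn^{-2/(2+d)}$ is classical, even for linear $\rho$ and unprojected features (Stone, 1982). For bounded responses, it follows from Assouad's lemma on a grid of mesh of order $n^{-1/(2+d)}$.

It remains to prove $\sup\mathcal R\ge ct^2$ for $t=n^{-1/(2+\theta+\theta^2/q)}$. We construct a prior on $\mathcal P$ whose Bayes risk is at least $ct^2$ for every fixed $m\times M$ matrix $\Gamma$ used in place of $G$.

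Put $I=\lceil J^{1/k}\rceil$. Cut both layers into *tiles*, with sides $t/I$ in the first $d$ coordinates and $\tau$ in the next $q$. The number of tiles is
$$N=2I^dJ^q\asymp J^{\theta+q}\asymp nt^2 .$$
The *core* of a tile is obtained by shrinking its first $d$ sides about their midpoints, so as to keep $7/8$ of its volume.

Draw $N'=\lfloor N/8\rfloor$ tiles uniformly without replacement, and draw an atom $a_i$ uniformly in the core of the $i$th. Let $Z^0$ be uniform on the atoms, and let $Y\in\{-1,1\}$ have conditional mean $Z^0_{m+1}$. Finally, put $Z=OZ^0$, where $O$ is a uniformly random rotation of $\mathbb R^{m+1}$.

This law belongs to $\mathcal P$. Indeed, each tile has a face on a sheet, parametrized by a subcube of $Q$ of side $1/I$. For each occupied tile, add to that sheet a smooth bump supported in the subcube. Over the core, let the bump equal the offset of the atom from the sheet. The perturbed sheets pass through all the atoms, and the bumps have derivatives up to order $k$ bounded by $C\tau I^k\le Ct$.

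The matrix $\Gamma$ annihilates some direction of $\mathbb R^{m+1}$, so $\Gamma O$ annihilates a uniformly distributed direction. With probability at least $c$, this direction is spanned by $(-\omega,1)$ with $\|\omega\|_1\le1/8$. Condition on such an $O$. Then $\Gamma Z$ is a function of $\Pi_\omega Z^0$.

By symmetry, we may take the query to be $a_1$. Reveal $O$, the atoms $a_2,\dots,a_{N'}$, and the index of the atom behind each observation. The target is $\epsilon t$, where $\epsilon$ is the layer of $a_1$. Let $p(\epsilon,y)$ be the conditional density of $(\epsilon,\Pi_\omega a_1)$. All the cores together have volume at most $2t^m$. Hence $p(\epsilon,y)\ge1/(2t^m)$ on the projected cores of layer $\epsilon$ that are not occupied by $a_2,\dots,a_{N'}$.

The two projected layers have a union of volume at most $9t^m/8$, and the cores of each fill a volume $7t^m/8$. The two sets of cores therefore overlap in volume at least $5t^m/8$. The occupied cores remove at most $t^m/4$. Consequently,
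$$\int\min\{p(0,y),p(1,y)\}\,dy\ge3/16 .$$

The only other information on $\epsilon$ comes from the $n_1$ responses at $a_1$. Here $n_1$ is binomial with mean $n/N'$ and is independent of the atoms. The two possible laws of these responses have Kullback–Leibler divergence at most $n_1t^2$, which is at most $C$ with probability at least $1/2$. By the Bretagnolle–Huber inequality, they then overlap in mass at least $e^{-C}/2$. Since $x^2+(x-t)^2\ge t^2/2$ for every $x$, the Bayes risk is at least $ct^2$.

If $m=d$, each layer is a single sheet and no bumps are needed. The same argument applies with $t$ a small constant and $I=n$. The case $m<d$ follows by adding zero rows to $\Gamma$. ∎

### 6.4 Proof of Theorem 2

**Upper bound.** Put $t=n^{-1/(2+D_{\rm loc})}$, $b=d/m$ and $a=d\max(1-b,1/k)$. Then $a>2$ and $a=(1-b)D_{\rm loc}$. The first term of (6) is at most $1/\kappa\le t^2$, so it suffices to prove $T_u\le C(t/u)^a$.

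Condition on $Z_0=Z,Z_1,\dots,Z_n$, and let $\nu$ be their empirical measure. In the original space $\mathbb R^M$, let $\varrho_j$ be the distance from $Z_j$ to its $2\kappa$th nearest neighbour among the other points.

Let $W$ be the mean of $\|G(Z_i-Z_0)\|/\varrho_0$ over the $2\kappa$ nearest neighbours of $Z_0$. This is a seminorm with $\mathbb EW\le1$. At least half of the terms are at most twice their mean, so $H\le2\varrho_0W$. Each weight is at most $1/\kappa$. By Lemma 1, the expected total weight of the points at distance in $(u/2,u]$ from $Z_0$ is therefore at most $C\xi_0$, where
$$\xi_j=\min\Big\{1,\ \frac{n+1}\kappa\,\nu\big(B(Z_j,u)\big)\Big(\frac{\varrho_j}u\Big)^m\Big\}.$$
This also holds when $\varrho_0=0$, since that weight then vanishes almost surely. By exchangeability,
$$T_u\le\frac C{n+1}\,\mathbb E\sum_{j=0}^n\xi_j .$$

Cover $\rho(Q)$ by $u$-patches, using Proposition 1 for $\nu$ and $b$. For a patch $P$, put $A_P=(n+1)\nu(P^u)/\kappa$. We claim that
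$$\sum_{j:Z_j\in P}\xi_j\le C\kappa A_P^b .$$

If $A_P<1$, this holds because the sum has at most $\kappa A_P$ terms. Suppose $A_P\ge1$. For $0<s\le1$, the patch is covered by $Cs^{-d}$ sets of diameter at most $su$. Each of these sets contains at most $2\kappa$ points with $\varrho_j>su$. Hence
$$\sum_{j:Z_j\in P}\xi_j\le\int_0^1\#\big\{j:Z_j\in P,\ \varrho_j>u(\lambda/A_P)^{1/m}\big\}\,d\lambda\le C\kappa A_P^b\int_0^1\lambda^{-b}\,d\lambda .$$
The last integral is finite because $m>d$, which proves the claim. Summing over the patches gives
$$T_u\le C(\kappa/n)^{1-b}u^{-a}\le C(t/u)^a .$$

**Lower bound.** In view of Theorem 1, it suffices to prove $\sup\mathcal R\ge ct^2$ for $t=n^{-1/(2+\theta m/q)}$. With this choice, $nJ^{-m}\asymp t^{-2}$. Let $Z$ be uniform on the stack, and let $Y\in\{-1,1\}$ have conditional mean $Z_{m+1}$.

Condition on $G$, the features and the query. With probability at least $c$, the event $\mathcal E$ and the conclusion of Lemma 2 hold, and the query is central, so that $f(Z)=0$. There are two cases.

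- If $H\ge s_0$, a proportion at least $c$ of the window comes from layer 1. The bias is then at least $ct$.
- If $H<s_0$, the window contains at most $CnJ^{-m}\le Ct^{-2}$ points. The variance is then at least $ct^2$. ∎

### 6.5 Proof of Theorem 3

Put $t=n^{-1/(2+D_{\rm ker})}$.

**Upper bound.** Take $h=t^{1+\theta/q}$, so that $1/(nh^d)=t^2$. Condition on $Z_0=Z,Z_1,\dots,Z_n$, with empirical measure $\nu$. For integers $s\ge0$, let $n_{j,s}$ be the number of other points within distance $2^{-s}h$ of $Z_j$. Put
$$V_j=\sum_{s\ge0}\frac{2^{-s(d+1)}}{1+n_{j,s}} .$$
Over the points in a set of diameter at most $2^{-s}h$, the numbers $1/(1+n_{j,s})$ sum to at most one. Hence, for every $u$-patch $P$ with $u\ge h$,
$$\sum_{j:Z_j\in P}V_j\le C(u/h)^d.\tag{8}$$
Since $\rho(Q)$ is a 1-patch, exchangeability gives $\mathbb EV_0\le Ct^2$.

Let $W_s$ be the mean of $2^sh^{-1}\|G(Z_i-Z_0)\|$ over the $n_{0,s}$ points above, or zero if there are none. The seminorm $W=\sum_s2^{-s/2}W_s$ has $\mathbb EW\le C$. Take the least $s\ge0$ with $2^{s/2}\ge2W$. Then $2^s\le8(1+W)^2$, and at least half of the $n_{0,s}$ points project within distance $h$ of $GZ_0$. The number $\tilde n$ of projected sample points in $B(GZ_0,h)$ therefore satisfies
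$$\frac1{1+\tilde n}\le C(1+W)^{2d+2}V_0.\tag{9}$$

If $\tilde n=0$, the squared error is at most $4/(1+\tilde n)$. Otherwise,
$$w_i\le\frac{C\,K(\|G(Z_i-Z_0)\|/h)}{1+\tilde n}.$$
By (9), the event $\tilde n=0$ and the first term of (6) together contribute at most $Ct^2$.

For the second term, restrict to $\tilde n\ge1$. The bound $K(x)\le C\sum_{l\ge0}2^{-l(m+1)}\mathbf 1\{x\le2^l\}$ and Lemma 1 give
$$\mathbb E\big[(1+W)^{2d+2}K(\|Gv\|/h)\big]\le C(h/\|v\|)^m .$$
Using exchangeability, then (8) and Proposition 1 with $b=1$, we obtain
$$T_u\le C(h/u)^m\,\mathbb E\sum_jV_j\,\nu\big(B(Z_j,u)\big)\le C(h/u)^qu^{-\theta}=C(t/u)^{q+\theta}.$$
Since $q+\theta>2$, (5) completes the proof.

**Lower bound.** We combine the stack, which requires a small bandwidth, with a grid, which requires a large one. Here $\tau\asymp t^{1+\theta/q}$, so $n\tau^d\asymp t^{-2}$ and $nJ^{-m}\ge ct^{-2}$. Let $\lambda$ be a large constant, and define the law as follows.

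- With probability $1/2$, $Z$ is uniform on the stack and $Y=Z_{m+1}$.
- With probability $1/2$, $Z$ is uniform on a grid of mesh $\lambda s_0$ in the plate, and $Y\in\{0,1\}$ has mean $c_0$.

The regression function is the machine $Z_{m+1}$, and the grid has $N\asymp\tau^{-d}$ nodes. With probability at least $c$, the event $\mathcal E$ and the conclusion of Lemma 2 hold, and every node count is within a factor two of its mean. Condition on such a $G$ and such features. The projected plate is then at distance at least $c$ from the projected stack.

*Large bandwidths.* Let $h\ge s_0$ and let $z$ be central. By Lemma 2, layer 1 has kernel mass at least $cn\min(1,h/t)^m$ at $Gz$. Summing over dyadic shells, the whole stack has kernel mass at most $Cn\min(1,h/t)^m$. The plate has mass at most $nK(c/h)\le Cn\min(1,h)^m$. All responses are nonnegative, so $g_h(Gz)\ge ct$, whereas $f(z)=0$. The integrated squared error is thus at least $ct^2$ for all $h\ge s_0$.

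*Small bandwidths.* Let $h<s_0$, and index the nodes by points of $\mathbb Z^d$. Let $e_j$ be the average response at node $j$ minus $c_0$. The vector of errors of $g_h$ at the nodes is $S_he+\zeta_h$. Here $(S_h)_{jl}$ is the total weight that node $j$ gives to node $l$, and $\zeta_h$ comes from the stack.

The stack has weight at most $nK(c/s_0)\le1/n$, so $\|\zeta_h\|_\infty\le1/n$. For $l\ne j$, we have $(S_h)_{jl}\le4K(\lambda\|j-l\|/2)$. For $\lambda$ large, the off-diagonal row and column sums are therefore at most $1/8$, and the diagonal entries are at least $3/4$. Schur's test gives $\|S_he\|\ge\|e\|/2$. Hence, simultaneously for all $h<s_0$, the integrated squared error is at least
$$\frac{\|e\|^2}{16N}-\frac1{2n^2}.$$

Each $e_j$ is a centred average of order $t^{-2}$ Bernoulli variables, so $\mathbb Ee_j^2\asymp t^2$ and $\mathbb Ee_j^4\le Ct^4$. By the Paley–Zygmund inequality, $\|e\|^2/N\ge ct^2$ with probability at least $c$. On that event, every $h>0$ has integrated squared error at least $ct^2$. ∎
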